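\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\X}{\mathcal{X}}

\title{Convolutional Neural Networks as Volterra Convolutions\\ from a Coin-Tossing Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Zhou, Qiu and Zhao showed that most convolutional neural networks can be written, exactly or approximately, as Volterra convolutions. We give a short self-contained proof. Read the input only through coins whose biases are its values at randomly chosen delays. The mean of any bounded function of $N$ such coins is an order-$N$ Volterra convolution. A network can be estimated from finitely many coins: at a convolution, pick a delay at random, and at an activation, first average several estimates. Picking a random Taylor term instead of averaging gives the exact expansion. No kernels are composed, and no density theorem is invoked.
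\end{abstract}

\section{Introduction}

A deep convolutional network is made of simple layers, but the map that it computes is hard to read from them. A classical description of such a map, which does not refer to layers, is the Volterra convolution
\[
  \bH_0+\bH_1*\x+\bH_2*\x^2+\cdots .
\]
The main theorem of \citet[Section 3]{Li} says that most convolutional networks can be put in this form. The resulting $\bH_n$ are called proxy kernels. The claim has an approximate side, needed for ReLU networks, and an exact side, for activations given by power series. We prove both.

Earlier arguments follow two routes. Some take an algebraic view: expand each activation and substitute one series into another. \citet{Wray} do this for perceptrons, and \citet{BCD} prove a general composition theorem for Volterra series. \citet{Li} organize the substitution with an outer convolution, sixteen combination properties and a multinomial expansion. They leave convergence implicit, and they let the kernels depend on the input for max pooling and normalization.

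Others take a topological view. \citet{BC} approximate operators with fading memory by applying the Stone--Weierstrass theorem on a compact space of signals, and \citet{Li} rely on this result to obtain finite order. See \citet{SX} for multidimensional signals, and \citet{GO} for a derivation from the universality of reservoir systems. The shortest variants we know are folklore. One applies the multivariate Weierstrass theorem to the receptive field, which must then be finite. The other replaces each activation by a polynomial and then applies the composition theorem.

We use instead the fact that \emph{every function of finitely many signs is already a polynomial}. Once the input is read through coin tosses, nonlinearities can be applied and stacked as they are, and a single product is expanded at the very end. The tools are Fubini's theorem, Chebyshev's inequality and uniform continuity on a cube.

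The sampling devices are borrowed. Averaging coins before applying a continuous function is the idea of \citet{Bernstein}, whose estimate we write out in Lemma~\ref{lem:act}. Adding by random selection and multiplying by independence are standard in stochastic computing \citep{Gaines,QR}. They are also standard for Bernoulli factories, where power series are sampled term by term \citep[Propositions 14 and 16]{NP}. \citet{DG} build random estimators of networks layer by layer to prove generalization bounds. That few queries force low degree is familiar from complexity theory \citep{NS}. To our knowledge, these devices have not been used to prove the present theorem.

The contributions are as follows.
\begin{itemize}
  \item We prove the theorem from three short lemmas. The same argument covers discrete and continuous time, any dimension, channels, strides, and kernels of infinite support. Max pooling and normalization receive fixed kernels.
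  \item For a Lipschitz network with a finite receptive field, the first lemma and one variance computation suffice. They give a formula for all the proxy kernels and an error bound.
\end{itemize}

Section~\ref{sec:def} defines convolutions, networks and the coin-tossing procedures that we call probes. Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:kernels} reads off the kernels.

\medskip\noindent\textbf{Notations:}
Let $T$ be $\mathbb{Z}^d$ or $\R^d$. A signal $\x$ has finitely many channels $x_c$, each a bounded Borel function on $T$. The set $\X_r$ consists of the input signals with $|x_c(t)|\le r$ for all $c,t$. A \emph{tap} is a pair $a=(c,\tau)$ of a channel and a delay $\tau\in T$, and $x(t-a)$ means $x_c(t-\tau)$. A \emph{kernel} is a finite signed measure, and $\|\cdot\|$ is its total variation. This includes summable arrays, integrable functions and Dirac deltas. In discrete time, every integral against a kernel is a sum.

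\section{Convolutions and Probes}\label{sec:def}

\subsection{Volterra Convolution}

\begin{definition}
Let $\bH_0$ be a constant and, for $n\ge1$, let $\bH_n$ be a kernel on $n$-tuples of taps. The \emph{Volterra convolution} with these kernels and stride $s$ is $\bH(\x)=\sum_{n\ge0}\bH_n*_s\x^n$, where
\[
  (\bH_n*_s\x^n)(t)=\int\prod_{i=1}^n x(st-a_i)\,d\bH_n(a_1,\dots,a_n).
\]
It has \emph{order $N$} if $\bH_n=0$ for all $n>N$.
\end{definition}

Following \citet{BCD}, we measure its size by $\|\bH\|_r=\sum_n\|\bH_n\|r^n$. If this is finite, the series converges absolutely and uniformly on $\X_r\times T$. Averaging over permutations of the taps makes the kernels symmetric without changing $\bH(\x)$.

\subsection{Convolutional Network}

\begin{definition}\label{def:net}
A \emph{convolutional network} is a finite list of \emph{features}, each of which maps the input $\x$ to a one-channel signal. The list begins with the input channels $x_c$, which have stride $1$. Each later feature comes from earlier ones by one of two rules.
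\begin{itemize}
  \item \emph{Convolution.} From a feature $u$ of stride $s$, a kernel $\bh$ on $T$ and an integer $z\ge1$, form $(\bh*_z u)(t)=\int u(zt-\tau)\,d\bh(\tau)$. It has stride $sz$.
  \item \emph{Activation.} From features $u_1,\dots,u_k$ of stride $s$ and a continuous $\sigma:\R^k\to\R$, form $\sigma(u_1(t),\dots,u_k(t))$. It has stride $s$.
\end{itemize}
\end{definition}

These rules generate the structures that \citet{Li} mean by ``most'' networks. Shifts, down-sampling and average pooling are convolutions. A fully connected layer is a convolution read at $t=0$. Sigmoid, ReLU, biases and sums are activations, and sums give multichannel layers, inception modules and residual connections. Max pooling is an activation applied to shifted features. So is normalization over a window or over channels, with the usual positive constant added to the variance. Appendix~\ref{app} treats padding, up-sampling and two conventions in continuous time.

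\subsection{Probe}

Fix $r>0$.

\begin{definition}
A \emph{probe} with bound $B$ is a random finite list of taps $a_1,\dots,a_K$, together with a random table $\Phi:\{\pm1\}^K\to[-B,B]$. Their joint law does not depend on the input or the position. To \emph{run} the probe on $\x\in\X_r$ at $p\in T$, draw the taps and the table, toss independent coins $e_i\in\{\pm1\}$ with means $x(p-a_i)/r$, and output $\Phi(e_1,\dots,e_K)$. Its \emph{mean with stride $s$} is the operator whose value at $(\x,t)$ is the expected output of a run at $st$.

A probe has \emph{length $N$} if always $K\le N$. It is \emph{pure} if its table always has the form $\Phi(e)=b\,e_1\cdots e_K$, where $b$ may be random.
\end{definition}

For example, the \emph{input probe} has the single tap $(c,0)$ and outputs $re_1$. It is pure, has length $1$ and bound $r$, and its mean is $x_c$. A bounded function of finitely many independent runs is again a probe, obtained by concatenating the lists of taps.

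\begin{lemma}\label{lem:mean}
If a probe has length $N$, or is pure, then its mean is a Volterra convolution $\bH$ with $\|\bH\|_r<\infty$. In the first case, $\bH$ has order $N$.
\end{lemma}

\begin{proof}
Given the taps and the table, the expected output is
\begin{equation}\label{eq:expand}
  \sum_{e\in\{\pm1\}^K}\Phi(e)\prod_{i=1}^K\frac{1+e_i\,x(st-a_i)/r}{2}
  =\sum_{S\subseteq\{1,\dots,K\}}\varphi_S\prod_{i\in S}\frac{x(st-a_i)}{r},
\end{equation}
where $\varphi_S=2^{-K}\sum_e\Phi(e)\prod_{i\in S}e_i$. The sum $\sum_S|\varphi_S|$ is at most $2^NB$ in the first case. It is at most $B$ in the second, since only the full set $S$ contributes. With $\delta$ denoting a point mass, put
\begin{equation}\label{eq:kernel}
  \bH_n=r^{-n}\,\E\sum_{|S|=n}\varphi_S\,\delta_{(a_i)_{i\in S}} .
\end{equation}
Then $\|\bH\|_r\le\E\sum_S|\varphi_S|<\infty$. By Fubini's theorem, the expectation of \eqref{eq:expand} is $\bH(\x)(t)$. If $K\le N$, the sum in \eqref{eq:kernel} is empty for $n>N$.
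\end{proof}

\section{From Neural Networks to Volterra Convolutions}\label{sec:main}

On the zero input, each feature $u$ is constant in $t$. Call this constant $u^\circ$. A network is \emph{analytic at zero} if, for each of its activations $\sigma(u_1,\dots,u_k)$, the function $\sigma$ is given by an absolutely convergent power series near $(u_1^\circ,\dots,u_k^\circ)$. Sigmoid, tanh, softplus and normalization have this property at every point.

\begin{theorem}\label{thm}
Let $f$ be a feature of stride $s$ in a convolutional network.
\begin{enumerate}
  \item[(i)] For all $r,\epsilon>0$, there are $N$ and kernels $\bH_0,\dots,\bH_N$ such that
  \[
    \Bigl|f(\x)(t)-\sum_{n=0}^N(\bH_n*_s\x^n)(t)\Bigr|\le\epsilon
    \qquad\text{for all }\x\in\X_r,\ t\in T.
  \]
  \item[(ii)] If the network is analytic at zero, then for some $r>0$ there are kernels with $\|\bH\|_r<\infty$ such that $f(\x)=\sum_{n=0}^\infty\bH_n*_s\x^n$ on $\X_r$.
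  \item[(iii)] If all activations are entire, the conclusion of (ii) holds for every $r$. If they are polynomials, the order is at most the largest product of their degrees along a path from the input to $f$.
\end{enumerate}
\end{theorem}

\citet{Li} state the theorem in words. The distinction between the three cases is necessary, since exact equality fails for ReLU and is only local for the sigmoid (Appendix~\ref{app}).

By Lemma~\ref{lem:mean}, it is enough to find probes. We first pass a probe through one layer and then through the network.

\subsection{Probes for Small Structures}

In both lemmas, $v=(v_1,\dots,v_k)$ is a list of means, with stride $s$, of probes with bound $B>0$.

\subsubsection{Convolutions and Power Series}

A sum is estimated by drawing one of its terms.

\begin{lemma}\label{lem:conv}
Let $\bG$ be a Volterra convolution of stride $z$ on $k$-channel signals, with $B'=\|\bG\|_B<\infty$. Then $\bG(v)$ is the mean, with stride $sz$, of a probe with bound $B'$. This probe is pure if the given ones are. It has length $mN$ if $\bG$ has order $m$ and the given probes have length $N$.
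\end{lemma}

\begin{proof}
If $B'=0$, output $0$. Otherwise write $d\bG_n=\theta\,d|\bG_n|$ with $\theta=\pm1$. The measures $B^n|\bG_n|/B'$, $n\ge0$, have total mass one. Draw from them a number $n$ and a tuple $(j_1,\tau_1),\dots,(j_n,\tau_n)$. Independently for each $i$, run the probe of $v_{j_i}$ with $s\tau_i$ added to all its delays, and call the result $Y_i$. Output
\[
  B'\,\theta\prod_{i=1}^n\frac{Y_i}{B}.
\]
The claims about the bound, purity and length are read from this product. In a run at $szt$, given the tuple, the $Y_i$ are independent with means $v_{j_i}(zt-\tau_i)$. The expected output is therefore
\[
  \sum_n\int\prod_{i=1}^n v_{j_i}(zt-\tau_i)\,d\bG_n=\bG(v)(t).\qedhere
\]
\end{proof}

We need two cases. An ordinary convolution has the single kernel $\bG_1=\bh$. A power series in $k$ variables is a Volterra convolution of stride $1$ with all delays zero: its term $c\,w_{j_1}\cdots w_{j_n}$ is a mass $c$ at $((j_1,0),\dots,(j_n,0))$. For a power series, $\|\bG\|_B<\infty$ means absolute convergence at $(B,\dots,B)$.

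\subsubsection{Continuous Activations}

A continuous function is estimated by applying it to an average.

\begin{lemma}\label{lem:act}
If the given probes have finite length and $\sigma:\R^k\to\R$ is continuous, then $\sigma(v)$ is a uniform limit on $\X_r\times T$ of means, with stride $s$, of probes of finite length.
\end{lemma}

\begin{proof}
Run each of the $k$ probes $m$ times independently. Let $\bar Y\in[-B,B]^k$ be the vector of averages, and output $\sigma(\bar Y)$. This is a probe of finite length, bounded by $M=\max_{[-B,B]^k}|\sigma|$. Given $\epsilon>0$, choose $\eta>0$ so that $\sigma$ differs by at most $\epsilon$ at points of this cube within distance $\eta$. Since $\E\|\bar Y-v(t)\|_2^2\le kB^2/m$, Chebyshev's inequality gives
\[
  \bigl|\E\,\sigma(\bar Y)-\sigma(v(t))\bigr|\le\epsilon+\frac{2MkB^2}{m\eta^2}.
\]
The right side does not depend on $\x$ or $t$, and is below $2\epsilon$ for large $m$.
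\end{proof}

\subsection{Probes for Layer Combinations}

\begin{proof}[Proof of Theorem~\ref{thm}]
Each part is an induction along the list of features, starting from the input probes.

(i) We show that every feature is a uniform limit on $\X_r\times T$ of means of probes of finite length. Let $u$ be the list of arguments of the next feature, and let $v\to u$ uniformly, where $v$ runs through lists of such means. For a convolution, $\bh*_z v\to\bh*_z u$ uniformly because $\|\bh\|<\infty$, and Lemma~\ref{lem:conv} applies to $\bh*_z v$. For an activation, note that each $v$ is bounded, so $u$ and eventually all $v$ take values in one cube. Hence $\sigma(v)\to\sigma(u)$ uniformly, and Lemma~\ref{lem:act} applies to $\sigma(v)$. This completes the induction, and Lemma~\ref{lem:mean} gives (i).

(ii) We show the following for every feature $f$ and every $B>0$: for all sufficiently small $r$, the operator $f-f^\circ$ is the mean of a pure probe with bound $B$. For an input channel, take $r\le B$. A later feature with arguments $u$ satisfies
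\[
  f-f^\circ=\bG(u-u^\circ),
\]
where $\bG$ is either its convolution, or the Taylor series of its activation at $u^\circ$ without the constant term. In both cases $\bG_0=0$ and $\|\bG\|_\rho<\infty$ for some $\rho>0$. Hence $\|\bG\|_\beta\le(\beta/\rho)\|\bG\|_\rho\le B$ for a small enough $\beta\in(0,\rho]$. Apply the induction hypothesis to each argument with bound $\beta$, and then apply Lemma~\ref{lem:conv}. This completes the induction. Lemma~\ref{lem:mean} gives (ii), after adding $f^\circ$ to $\bH_0$.

(iii) Now every layer is itself a Volterra convolution with $\|\bG\|_B<\infty$ for all $B$. For any $r$, Lemma~\ref{lem:conv} therefore gives each feature a pure probe. A convolution preserves the length, and a polynomial multiplies it by at most its degree. Apply Lemma~\ref{lem:mean}.
\end{proof}

\section{Reading Off the Proxy Kernels}\label{sec:kernels}

The proof is complete. We now evaluate Equation~\ref{eq:kernel} in discrete time.

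\subsection{Two Examples}

First take $\bg*\sigma(\bh*\x)$, where $\sigma(w)=\sum_nc_nw^n$ has radius of convergence greater than $r\|\bh\|$. The pure probe draws a delay $\tau$ from $\bg$, a degree $n$ from $\sigma$, and delays $\tau_1,\dots,\tau_n$ from $\bh$. Its taps are $\tau+\tau_i$, so
\[
  H_n(b_1,\dots,b_n)=c_n\sum_\tau g(\tau)\prod_{i=1}^nh(b_i-\tau).
\]
This is the kernel $c_n\operatorname{diag}(n,\bg)\circledast\bh^n$ of \citet{Li}.

Next stack Volterra convolutions of orders $o_1,o_2,\dots$, strides $s_1,s_2,\dots$ and kernel widths $z_1,z_2,\dots$. Lemma~\ref{lem:conv} gives a probe of length $\prod_l o_l$, whose delays have the form $\tau_1+s_1\tau_2+s_1s_2\tau_3+\cdots$. The stack thus has order $\prod_l o_l$, stride $\prod_l s_l$, and width at most $1+\sum_l(z_l-1)s_1\cdots s_{l-1}$. These are the corresponding combination rules of \citet{Li}.

\subsection{A Black-Box Formula}

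If the receptive field is finite, one probe can treat the whole network, with no induction. Suppose that
\[
  f(\x)(t)=F\bigl((x(st-a))_{a\in\Omega}\bigr),
\]
where $\Omega$ is a set of $D$ taps and $F:\R^\Omega\to\R$ is $L$-Lipschitz for the Euclidean norm. Draw $a_1,\dots,a_N$ independently and uniformly from $\Omega$. For signs $e_1,\dots,e_N$, put
\[
  Z=\frac{rD}{N}\sum_{i=1}^Ne_i\,\delta_{a_i}\in\R^\Omega .
\]

\begin{proposition}\label{prop}
Let $\E_0$ denote expectation when the signs are independent and fair. The kernels on $\Omega^n$ given by
\[
  H_n(b_1,\dots,b_n)=\binom Nn(rD)^{-n}\,
  \E_0\bigl[e_1\cdots e_n\,F(Z)\bigm|a_1=b_1,\dots,a_n=b_n\bigr],\qquad 0\le n\le N,
\]
satisfy Theorem~\ref{thm}(i) with $\epsilon=LrD/\sqrt N$.
\end{proposition}

\begin{proof}
By symmetry among the $N$ draws, these are the kernels \eqref{eq:kernel} of the probe that outputs $F(Z)$. In a run at $st$, the vectors $rD\,e_i\delta_{a_i}$ are independent, have norm $rD$, and have mean $w=(x(st-a))_{a\in\Omega}$. Hence
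\[
  |\E F(Z)-F(w)|\le L\bigl(\E\|Z-w\|_2^2\bigr)^{1/2}\le LrD/\sqrt N.\qedhere
\]
\end{proof}

The variance estimate is Maurey's sampling argument \citep{Pisier}. The formula correlates the response to noise with the noise itself, in the spirit of \citet{LS}.

\section{Discussion}

In this proof, the order of a Volterra convolution is a number of coin tosses. Layers are combined by letting one probe call another, so the kernels appear only once, in Equation~\ref{eq:kernel}. The approximate and exact statements differ in how an activation is estimated: by applying it to an average, or by drawing one Taylor term.

\citet{Li} ask which order a given accuracy requires. Proposition~\ref{prop} shows that $\lceil(LrD/\epsilon)^2\rceil$ suffices. We do not claim that this order is optimal, and the cost of storing kernels of high order remains.

\appendix
\section{Scope of the Statement}\label{app}

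\textit{Exact equality needs its hypotheses.}
On the constant input $\x\equiv\lambda$, a Volterra convolution with $\|\bH\|_r<\infty$ is a power series in $\lambda$ that converges for $|\lambda|\le r$. No such series equals $\max(\lambda,0)$ near $0$, so (ii) fails for ReLU. The sigmoid has poles at $\pm i\pi$, so its expansion fails for $r>\pi$. Likewise, the smoothed ReLU $\alpha^{-1}\ln(1+e^{\alpha\lambda})$ has radius of convergence $\pi/\alpha$ at $0$. Truncating its series therefore does not yield (i) as $\alpha\to\infty$.

\medskip\noindent\textit{Finite arrays.}
Zero padding of the input is extension by zero. Padding of hidden layers and up-sampling can break shift invariance, and then the kernels must depend on the output position. In any network on finite arrays, each output entry is obtained from finitely many input entries by linear maps and activations. It is thus the value at $t=0$ of a feature built from shifts and activations, and Theorem~\ref{thm} applies to it.

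\medskip\noindent\textit{Continuous time.}
\citet{Li} assume that the inputs have a common Lipschitz constant. Theorem~\ref{thm} does not need this, but on that class part (i) has two refinements.

First, max pooling may be a supremum over any bounded region. Convolutions, activations and such suprema all preserve boundedness and uniform continuity in $t$, uniformly over the inputs. Each supremum is therefore a uniform limit of maxima over finite sets, and the induction applies on this class.

Second, the proxy kernels may be taken to be integrable functions. Give the input probe a delay that is uniform on a small cube about $0$. Its mean tends uniformly to $x_c$ as the cube shrinks, so the induction can start from these probes. Every tap of the final probe then includes its own independent delay with a density. Hence the measures \eqref{eq:kernel} are absolutely continuous for $n\ge1$.

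\end{document}
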